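# A lower bound for preconditioners of a dual-dual mixed method under limited communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the lowest order dual-dual mixed method on the uniform triangulation of the unit square, for coefficients whose weighted mass matrix lies between $1$ and $K$ times the unweighted one. The sparse preconditioner of Gatica and Heuer gives the last Schur complement a condition number $O(K)$. Suppose that a preconditioner is set up and applied deterministically with $r$ messages across the midline, carrying in total $s$ bits per interface edge, where $\log K\le s\le c/(rh)$. We prove that its condition number is at least $cK/(s^2r^4)$ for some smooth *scalar* coefficient, which varies inside the triangles. Conversely, if $s\ge C\log^3(K/h)$, two messages suffice for a condition number $O(1+K\log^6(K/h)/s^2)$. Thus the dependence on $K$ and $s$ is sharp up to logarithms. The optimal dependence on $r$ is left open.

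*2020 Mathematics Subject Classification.* 65F08, 65N30, 68Q11.

## 1. Introduction

A dual-dual, or expanded, mixed method for $-\operatorname{div}(\kappa\nabla u)=f$ approximates the gradient alongside the flux and the potential [1, 12]. The coefficient enters only through a weighted mass matrix and is never inverted. Gatica and Heuer [12] make the resulting two-fold saddle point system positive definite by applying the transformation of Bramble and Pasciak [8] twice. They precondition the last Schur complement $S$ by a sparse matrix $BB^*$ and bound the number of conjugate gradient steps independently of the mesh size $h$. Their bound depends on $\kappa$. If the weighted mass matrix lies between $1$ and $K$ times the unweighted one, then $BB^*$ gives $S$ a condition number $O(K)$. We ask how far a better preconditioner can reduce this dependence.

For scalar $\kappa$ one might expect to remove it altogether, since standard finite element matrices are then spectrally equivalent to weighted graph Laplacians [7]. We show that this expectation fails for the dual-dual method. Since $S$ is a perfect preconditioner for itself, a lower bound needs a measure of cost. We use the uniform mesh on the unit square, as in the experiments of [12], and count only what crosses the midline during set-up and one application. This is $r$ messages, with $s/h$ bits in total. Procedures are deterministic, and computation within each half is free.

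For $\log K\le s\le c/(rh)$ we prove that every such preconditioner $P$ satisfies

$$\operatorname{cond}(P^{-1}S)\ \ge\ \frac{cK}{s^2r^4}$$

for some smooth scalar coefficient. For $s\ge C\log^3(K/h)$, two messages attain $1+K/s^2$ up to logarithmic factors, even for tensor coefficients. In particular, for $K\le h^{-2}$ and up to logarithmic factors, $BB^*$ is already optimal in the worst case among all preconditioners with polylogarithmic $r$ and $s$. In the same range, a bounded condition number with boundedly many messages costs $\sqrt K$ bits per edge, again up to logarithms.

The cause is specific to this discretization: a scalar peak inside one triangle acts like a strongly anisotropic tensor. Our scalar examples are therefore not resolved by the mesh. For the same coefficients, the standard mixed method admits condition number $3$ with two messages and $s=O(\log(K/h))$.

The closest lower bounds known to us concern general matrices. Dagan, Kur and Shamir [10] show that finding a vector orthogonal to two random subspaces requires quadratically many bits if only one message is sent. Bit complexity bounds for distributed linear systems and regression are given in [19, 13]. Bounds in terms of the condition number are known for restricted distributed methods [2] and for matrix-vector algorithms [11]. These results do not cover a finite element matrix whose entries may be inspected and processed freely.

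We borrow several ideas. Klartag and Regev [15] used the spherical Radon transform to bound communication, and Kyng and Zhang [16] encoded general equations in structured ones. Our upper bound compresses an interface operator hierarchically. In two dimensions the argument of Bebendorf and Hackbusch [5] gives ranks proportional to the contrast. We obtain its square root from a discrete version of a determinant argument of Li and Wang [17].

Section 2 treats an abstract problem about pairs of subspaces (Theorem 2.4). Section 3 turns to the dual-dual method. After describing the model problem, we give an example on four triangles which rules out all M-matrix preconditioners (Proposition 3.2). The lower bound is proved in subsection 3.3 (Theorem 3.3), and the upper bound in subsection 3.4 (Theorem 3.6).

## 2. Pairs of subspaces with a common line

Throughout, $c$ and $C$ denote positive absolute constants, and logarithms are natural. We write $|\cdot|$ and $(\cdot,\cdot)$ for the Euclidean norm and inner product, $\|x\|_W:=(Wx,x)^{1/2}$, and $\Pi_E$ for the orthogonal projection onto $E$. Entropy, mutual information and relative entropy are denoted by $H$, $I$ and $D$.

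In an *exchange*, a left and a right processor send messages alternately. Each message is a self-delimiting bit string determined by the sender's data and the earlier messages. Local computation is exact and unrestricted. All maps are assumed to be Borel measurable.

Fix positive integers $r,\ell,k$, and put

$$m:=4r\ell,\qquad d:=(2r-1)\ell,\qquad \alpha:=d/m .$$

The left processor holds $E=(E_1,\dots,E_k)$ and the right one holds $F=(F_1,\dots,F_k)$. These are $d$-dimensional subspaces of $\mathbb R^m$, and $E_b\cap F_b$ is spanned by a unit vector $v_b$. We also regard $v_b$ as an element of $(\mathbb R^m)^k$ supported in block $b$. To each pair $(E,F)$ is assigned a symmetric positive semidefinite matrix $W$ on $(\mathbb R^m)^k$. For numbers $s,L\ge1$ we consider three assumptions.

**(A1)** If $\xi_b=x_b'-x_b$ with $x_b\in E_b^\perp$ and $x_b'\in F_b^\perp$ for all $b$, then
$$(W\xi,\xi)\le r^{-2}\sum_b\big(|x_b|^2+|x_b'|^2\big).$$

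**(A2)** The numbers $w_b:=(Wv_b,v_b)$ satisfy $L\le w_b\le e^s$.

**(A3)** There is an exchange of at most $r$ messages and $12kms$ bits which, for every $\xi\ne0$ known to both processors, gives the left one a positive multiple of a vector $\eta$ with
$$|(\eta-W\xi,y)|\le (km)^{-1}\|\xi\|_W\|y\|_W\qquad\text{for all }y .$$

We shall see that these assumptions are incompatible when $L$ and $\ell/s$ are large. To this end we choose the data at random. Let $v=(v_1,\dots,v_k)$ have independent components, uniform on the unit sphere. Given $v$, let all $E_b,F_b$ be independent and uniform among the $d$-dimensional subspaces containing $v_b$.

Let $N_b$ be the pseudoinverse of $\Pi_{E_b^\perp}+\Pi_{F_b^\perp}$. Taking $x_b=-\Pi_{E_b^\perp}N_b\xi_b$ and $x_b'=\Pi_{F_b^\perp}N_b\xi_b$ in (A1) gives

$$(W\xi,\xi)\le r^{-2}\sum_b(N_b\xi_b,\xi_b)\qquad\text{if }\xi_b\perp v_b\text{ for all }b. \tag{2.1}$$

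**Lemma 2.1.** *Almost surely $E_b\cap F_b=\mathbb Rv_b$. For each $b$, with probability at least $9/10$,*
$$\|N_b\|\le Cr^2,\qquad \operatorname{tr}N_b\le Crm. \tag{2.2}$$

*Proof.* Inside $v_b^\perp$, represent $E_b^\perp$ and $F_b^\perp$ as the row spaces of two independent standard Gaussian $(m-d)\times(m-1)$ matrices. Stack them into a matrix $G$ of size $(m+2\ell)\times(m-1)$. Almost surely $G$ has full column rank, which proves the first claim. Moreover, $G^TG\le\|G\|^2(\Pi_{E_b^\perp}+\Pi_{F_b^\perp})$, so $N_b\le\|G\|^2(G^TG)^{-1}$ on $v_b^\perp$. By [14, Propositions 10.1, 10.2],

$$\mathbb E\|G\|\le3\sqrt m,\qquad \mathbb E\operatorname{tr}(G^TG)^{-1}=\frac{m-1}{2\ell},\qquad \mathbb E\|(G^TG)^{-1}\|^{1/2}\le\frac{e\sqrt{m+2\ell}}{2\ell+1}.$$

Three applications of Markov's inequality give (2.2). □

Next we need a sharp bound for the spherical Radon transform. If $Rg(V)$ is the mean of $g$ over the unit sphere of a $d$-dimensional subspace $V\subset\mathbb R^m$, then

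$$\|Rg\|_{L^m}\le\|g\|_{L^{m/d}} \tag{2.3}$$

with respect to the invariant probability measures; see [18, (3.19)]. This is a functional form of the Busemann–Straus–Grinberg inequality. We turn it into an entropy inequality by the usual duality, cf. [9].

**Lemma 2.2.** *Every random variable $Z$ with $I(v,E;Z)<\infty$ satisfies*
$$\alpha\, I(v;Z)\le I(v;Z\mid E)+\frac1m I(E;Z).$$
*The same statement holds with $F$ in place of $E$.*

*Proof.* Given $E$, the $v_b$ are independent and uniform on the unit spheres of the $E_b$. Since $m/d\le m$, Minkowski's integral inequality extends (2.3) to the $k$-fold tensor product $Rg(E):=\mathbb E[g(v)\mid E]$.

Let $p$ be the law of $(v,E)$, let $q$ be its conditional law given a value of $Z$, and put $g:=dq_v/dp_v$. We use twice the inequality $\mathbb E_q\varphi\le D(q\|p)+\log\mathbb E_pe^\varphi$. Conditionally on $E$, with $\varphi=\alpha\log g$, it gives

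$$\alpha D(q_v\|p_v)\le\mathbb E_qD(q_{v|E}\|p_{v|E})+\mathbb E_q\log R(g^\alpha).$$

For the marginals of $E$, with $\varphi=m\log R(g^\alpha)$, it gives

$$m\,\mathbb E_q\log R(g^\alpha)\le D(q_E\|p_E),$$

because $\|R(g^\alpha)\|_{L^m}\le\|g^\alpha\|_{L^{1/\alpha}}=1$. Combine the two estimates and average over $Z$. □

The following lemma limits what an exchange reveals about $v$. Its first step is a variant of the comparison between internal and external information in [3].

**Lemma 2.3.** *Let $Y$ be independent of $(E,F)$ given $v$, let $a$ be a function of $(E,F)$ with finitely many values, and suppose that $I(v;Y)+H(a)\le H_0$. Let both processors know $Y$ and $a$, and let them exchange at most $r$ messages and $H_1$ bits. If $Z$ consists of $Y$, $a$ and the messages, then*
$$I(v;Z\mid E)\le Cr\,(H_0+H_1/m).$$

*Proof.* Let $Z_t$ consist of $Y$, $a$ and the first $t$ messages, and put

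$$\lambda_t:=I(v;Z_t\mid E),\quad \mu_t:=I(v;Z_t\mid F),\quad i_t:=I(v;Z_t),\quad j_t:=I(E;F\mid v,Z_t).$$

Then $\lambda_0,\mu_0,j_0\le H_0$. Suppose that the next message $M$ comes from the left, so that it is a function of $(E,Z_t)$. Then $\lambda_{t+1}=\lambda_t$, and

$$\begin{aligned}
\mu_{t+1}-\mu_t&=H(M\mid F,Z_t)-H(M\mid v,F,Z_t)\\
&\le I(v;M\mid Z_t)+I(F;M\mid v,Z_t)=(i_{t+1}-i_t)+(j_t-j_{t+1}).
\end{aligned}$$

A message from the right is treated symmetrically. Hence $\lambda_t+\mu_t-i_t+j_t$ does not increase, and $\lambda_t+\mu_t\le i_t+3H_0$.

Both $I(E;Z_t)$ and $I(F;Z_t)$ are at most $H_0+H_1$. Also $\alpha\ge1/4$ and $1/\alpha-1\le1+2/r$. Bounding $i_t$ by Lemma 2.2, we obtain

$$\max(\lambda_t,\mu_t)\le(1+2/r)\min(\lambda_t,\mu_t)+C(H_0+H_1/m).$$

Each message leaves one of $\lambda_t,\mu_t$ unchanged, so $\min(\lambda_{t+1},\mu_{t+1})\le\max(\lambda_t,\mu_t)$. The assertion follows by induction, since $(1+2/r)^r\le e^2$. □

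**Theorem 2.4.** *There are absolute constants $L$ and $C_1$ such that* (A1)–(A3) *cannot all hold if $\ell\ge C_1s$.*

*Proof.* Suppose that they hold. We shall fix first a small constant $\beta_0$, and then large constants $C_1$ and $L$. Put $\beta:=\beta_0/r$.

Call block $b$ *good* if (2.2) holds. For a good block let $a_b$ be the power of two with $1\le a_b^2w_b<4$, and otherwise put $a_b:=0$. Then $a=(a_b)$ is a function of $(E,F)$. By (A2), each $a_b$ takes at most $s+3$ values, so $H(a)\le2ks$. Let

$$Y_b:=\sqrt\beta\,v_b+\zeta_b,\qquad \xi_b:=a_bY_b,$$

where the $\zeta_b$ are centred Gaussian vectors with covariance $m^{-1}$ times the identity, independent of each other and of $(v,E,F)$. Then $I(v;Y)\le k\beta m/2$. Run the exchange of (A3) on $\xi$, sending nothing if $\xi=0$. Lemma 2.3 gives

$$I(v;Z\mid E)\le Crk(\beta m+s)\le Ckm(\beta_0+1/C_1). \tag{2.4}$$

We now show that $\eta$ reveals more than this. Given $(E,F)$, the signs of the $v_b$ are independent and fair. By (2.1) and (2.2), the diagonal block of $W$ belonging to a good $b$ has trace at most $w_b+Cm/r$. Therefore

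$$\mathbb E\|\xi\|_W^2\le k\Big(4\beta+\frac4m+\frac{C}{Lr}\Big)\le12\beta k$$

for large $C_1$ and $L$. So the event $\mathcal A:=\{\|\xi\|_W^2\le240\beta k\}$ has probability at least $19/20$.

For a good block,

$$(W\xi,v_b)=a_b\sqrt\beta\,w_b+\big(W(\xi-a_b\sqrt\beta\,v_b),v_b\big).$$

The last term changes sign with $v_b$. Hence, with probability at least $9/20$, block $b$ is good and $(W\xi,v_b)\ge\sqrt{\beta w_b}$. If $\mathcal A$ also occurs and $m\ge32$, then (A3) yields

$$(\eta_b,v_b)\ge\tfrac12\sqrt{\beta w_b}\ge\tfrac12\sqrt{\beta L}. \tag{2.5}$$

Let $y_b$ be the component of $\eta_b$ orthogonal to $v_b$ for good blocks, and let $y_b:=0$ otherwise. By (A3), (2.1) and (2.2),

$$|y|^2=(\eta,y)\le2\|\xi\|_W\|y\|_W\le C\|\xi\|_W|y|.$$

On $\mathcal A$ we thus have $|y|^2\le C\beta k$. For large $L$, at most $k/20$ blocks then satisfy $|y_b|>\frac12\sqrt{\beta L}$.

Put $u_b:=\eta_b/|\eta_b|$, or $u_b:=0$ if this is undefined. It is a function of $(E,Z)$. Let $p_b$ be the probability that $(u_b,v_b)\ge1/2$. By (2.5) and the bound on $y$,

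$$\frac1k\sum_bp_b\ge\frac9{20}-\frac1{20}-\frac1{20}\ge\frac14 .$$

If $v_b$ and $Z$ were independent given $E$, the same event would have probability at most $e^{-d/8}$, by the standard bound for spherical caps. Data processing gives $I(v_b;Z\mid E)\ge p_bd/8-\log2$. Since the $v_b$ are independent given $E$,

$$I(v;Z\mid E)\ge\sum_bI(v_b;Z\mid E)\ge k\Big(\frac m{128}-1\Big).$$

For small $\beta_0$ and large $C_1$ this contradicts (2.4). □

## 3. Application to the dual-dual mixed method

### 3.1. The model problem

We consider $-\operatorname{div}(\kappa\nabla u)=f$ in $\Omega=(0,1)^2$, with $u=0$ on $\partial\Omega$. Let $n\ge4$ be even and $h=1/n$. Divide $\Omega$ into $n^2$ squares, and cut each along its rising diagonal into an upper and a lower triangle. The line $\Gamma=\{x_1=1/2\}$ separates the halves $\Omega_L$ and $\Omega_R$.

On a triangle $T$ with barycentre $x_T$, the space $\mathcal{RT}_0(T)$ consists of the fields $\theta_0+\theta_1(x-x_T)$ with $\theta_0\in\mathbb R^2$ and $\theta_1\in\mathbb R$. As in [12], the gradient is sought in the broken Raviart–Thomas space $X_{1,h}$, the flux in $M_{1,h}=X_{1,h}\cap H(\operatorname{div};\Omega)$, and $u$ among the piecewise constants. We use edge fluxes as coordinates in $M_{1,h}$. The squared $L^2(T)$-norm $\|\sigma\|_T^2$ is uniformly equivalent to the sum of the squares of the three edge fluxes. We identify $f$ with the vector of its integrals $f_T$. The Galerkin system is

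$$\begin{pmatrix}A_1&B_1^*&0\\B_1&0&B^*\\0&B&0\end{pmatrix}\begin{pmatrix}\theta\\ \sigma\\u\end{pmatrix}=\begin{pmatrix}0\\0\\f\end{pmatrix}, \tag{3.1}$$

where $A_1$, $B_1$, $B$ represent the forms $\int\kappa\theta\cdot\theta'$, $-\int\theta\cdot\sigma$, $-\int u\operatorname{div}\sigma$. Elimination gives $Su=f$ with $S:=B(B_1A_1^{-1}B_1^*)^{-1}B^*$. Equivalently,

$$(S^{-1}f,f)=\min\Big\{\mathcal E(\sigma):\ \sigma\in M_{1,h},\ \int_T\operatorname{div}\sigma=f_T\ \text{ for all }T\Big\}, \tag{3.2}$$

where

$$\mathcal E:=\sum_T\mathcal E_T,\qquad \mathcal E_T(\sigma):=\max_{\theta\in\mathcal{RT}_0(T)}\int_T(2\theta\cdot\sigma-\kappa\theta\cdot\theta).$$

Let $\mathcal K(K)$ be the set of continuous symmetric tensors with $\kappa\ge I$ pointwise and $\int\kappa\theta\cdot\theta\le K\int|\theta|^2$ for all $\theta\in X_{1,h}$. Let $\mathcal K_0(K)$ be its subset of smooth scalar coefficients. For $\kappa\in\mathcal K(K)$,

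$$K^{-1}\|\sigma\|_T^2\le\mathcal E_T(\sigma)\le\|\sigma\|_T^2. \tag{3.3}$$

Hence $P=BB^*$ gives $\operatorname{cond}(P^{-1}S)\le CK$, where cond is the ratio of the extreme eigenvalues.

A lower bound for $\operatorname{cond}(P^{-1}S)$ also applies to the transformed system of [12]. Suppose that this system is spectrally equivalent to $\operatorname{diag}(I,P)$ with constants $\Lambda_0,\Lambda_1$, as in [12, Theorem 3.3], for some admissible choice of the inner preconditioners. Then relations (2.10), (2.12) and (2.18) of [12] give $\Lambda_0P\le S\le\Lambda_1P$.

**Definition.** Let the left processor know $\kappa$ and $f$ on $\Omega_L$, and let the right one know them on $\Omega_R$. A rule assigning a symmetric positive definite matrix $P$ to each $\kappa$ of a class is *$(r,s)$-local* if there is an exchange of at most $r$ messages and $sn$ bits with the following property. For every $\kappa$ in the class and every $f$ with $|f|=1$, the processors obtain their respective halves of a vector $z$ with

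$$\|z-P^{-1}f\|_P\le h\,\|P^{-1}f\|_P. \tag{3.4}$$

The set-up is part of the exchange, and nothing is assumed about the structure of $P$. For example, $BB^*$ is $(2,C\log n)$-local. It is sparse and known to both processors, so only a condensed right-hand side and an interface solution have to be sent.

### 3.2. Scalar coefficients

Let $K_1\ge1$. On each triangle we take $\kappa=1+K_1w$, where $w\ge0$ is smooth, is supported in the interior of $T$, and has mean value at most $1$. The inverse inequality $|T|\,\|\theta\|_{L^\infty(T)}^2\le C_0\|\theta\|_T^2$ shows that $\kappa\in\mathcal K_0(K)$ for $K_1=(K-1)/C_0$. We fix this value. We may assume that $K$ is large, since otherwise our lower bounds follow from $\operatorname{cond}\ge1$.

**Lemma 3.1.** *On each triangle $T$, the function $w$ can be chosen to produce any one of three types.*

(i) *Closed: $\mathcal E_T(\sigma)=\|\sigma\|_T^2$.*

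(ii) *Open: $\mathcal E_T(\sigma)\le CK^{-1}\|\sigma\|_T^2$.*

(iii) *A guide with prescribed unit direction $e$: every constant $\sigma$ satisfies $\mathcal E_T(\sigma)\ge c\|\sigma\cdot e^\perp\|_T^2$, and $\mathcal E_T(\sigma)\le CK^{-1}\|\sigma\|_T^2$ if it is parallel to $e$.*

*In all cases $\kappa\le CK^2$.*

*Proof.* For (i) take $w=0$. Otherwise let $w$ be a translated and dilated copy of a fixed radial bump, normalized to mean value $1$. For (ii) its support is the disc of radius $h/5$ about $x_T$, which lies inside $T$. Equivalence of norms and scaling give $\int_Tw|\theta|^2\ge c\|\theta\|_T^2$, which proves (ii).

For (iii) the support is the disc of radius $h/(10\sqrt{K_1})$ about $x_*:=x_T+\frac h{10}e^\perp$. Let $\theta=\theta_0+\theta_1(x-x_T)$. On this disc $|(\theta-\theta_0)\cdot e|\le|\theta_1|hK_1^{-1/2}$, and therefore

$$K_1|T|(\theta_0\cdot e)^2\le2K_1\int_Tw|\theta|^2+2\theta_1^2h^2|T|\le C\int_T\kappa|\theta|^2 .$$

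Since $\int_T\theta\cdot e=|T|\,\theta_0\cdot e$, the upper bound follows. For the lower bound take $\theta=\theta_1(x-x_*)$. Then

$$\int_T\theta\cdot\sigma=-\frac{h}{10}\theta_1|T|\,\sigma\cdot e^\perp,\qquad \int_T\kappa|\theta|^2\le C\theta_1^2h^2|T|,$$

and we maximize over $\theta_1$. Finally, $w\le CK_1$ in all cases. □

A guide can also be made from the tensor $I+K_1w\,ee^T$, with $w$ as in (ii). Jensen's inequality gives the upper bound, and multiples of $\theta=e^\perp$ give the lower one. Hence the lower bounds below also hold for the class of smooth tensors with $I\le\kappa\le KI$ pointwise.

Let $\sigma\in M_{1,h}$ be divergence free, hence constant, in every guide. Define its *defect* on $T$ as $\|\sigma\|_T$ if $T$ is closed, $\|\sigma\cdot e^\perp\|_T$ if $T$ is a guide, and $0$ if $T$ is open. The defect of a set of triangles is the Euclidean norm of their defects. If $\delta$ is the defect of the whole mesh, Lemma 3.1 gives

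$$\delta^2\le C\mathcal E(\sigma),\qquad\text{and}\qquad\mathcal E(\sigma)\le CK^{-1}\|\sigma\|_{L^2(\Omega)}^2\ \text{ if }\delta=0. \tag{3.5}$$

A single guide already shows that no reweighting of $BB^*$ improves the worst-case order $K$, however the weights are computed.

**Proposition 3.2.** *For every $K\ge3$ there is a $\kappa\in\mathcal K_0(K)$, equal to $1$ outside four triangles, such that $\operatorname{cond}(P^{-1}S)\ge cK$ for every symmetric positive definite $P$ with nonpositive off-diagonal entries.*

*Proof.* Choose a triangle $T_0$ with three neighbours, none of which has an edge on $\partial\Omega$. Make $T_0$ a guide with $e=(2,1)/\sqrt5$, make the neighbours open, and close all other triangles. Let $U$ be the principal $3\times3$ submatrix of $S^{-1}$ belonging to the neighbours. Let $g\in\mathbb R^3$ list the fluxes of $e/h$ into $T_0$. Its entries are nonzero and independent of $h$.

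By (3.2) and (3.5), $(Ug,g)\le C/K$. The remaining edges of the neighbours belong to closed triangles, so we also have $\operatorname{dist}(y,\mathbb Rg)^2\le C(Uy,y)$ for all $y\in\mathbb R^3$. In particular, $|y|^2\le C(Uy,y)$ whenever $y$ has a zero entry.

Scale $P$ so that $S\le P\le\chi S$ with $\chi=\operatorname{cond}(P^{-1}S)$. Its Schur complement $V$ on the three neighbours satisfies $V^{-1}\le U\le\chi V^{-1}$. Since $V$ is again a symmetric M-matrix, a symmetric diagonal scaling makes it diagonally dominant. Hence it is a sum of six matrices $yy^T$ in which each $y$ has a zero entry, cf. [6]. For each of them $(V^{-1}y,y)\le1$, and so $|y|^2\le C\chi$. Thus $V\le C\chi I$, and $c/\chi\le(V^{-1}g,g)\le C/K$. □

### 3.3. The lower bound

We come to our main result.

**Theorem 3.3.** *There is an absolute constant $c>0$ with the following property. Let $K\ge3$, $r\ge1$ and $\log K\le s\le cn/r$. For every rule $P$ which is $(r,s)$-local on $\mathcal K_0(K)$, there is a $\kappa\in\mathcal K_0(K)$ with*
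$$\operatorname{cond}(P^{-1}S)\ge\frac{cK}{s^2r^4}.$$

For the proof we build the subspaces of Section 2 out of guides.

**Lemma 3.4.** *There are constants $C_2,C_3$ with the following property. Let $n\ge C_2m$ and $k=\lfloor n/(6m)\rfloor$. There is an injective linear map $J$ from $(\mathbb R^m)^k$ to the right-hand sides supported in $\Omega_L$, and for any subspaces $E_b,F_b\subset\mathbb R^m$ there is a $\kappa\in\mathcal K_0(K)$, such that $\kappa|_{\Omega_L}$ depends only on $E$, $\kappa|_{\Omega_R}$ depends only on $F$, and*

$$\frac cm\sum_b|\Pi_{E_b\cap F_b}\xi_b|^2\le(S^{-1}J\xi,J\xi)\le C_3|\xi|^2\qquad\text{for all }\xi. \tag{3.6}$$

*If $\xi_b=x_b'-x_b$ with $x_b\in E_b^\perp$ and $x_b'\in F_b^\perp$ for all $b$, then moreover*

$$(S^{-1}J\xi,J\xi)\le\frac{C_3m}K\sum_b\big(|x_b|^2+|x_b'|^2\big). \tag{3.7}$$

*Proof.* We follow the fluxes through vertical edges from left to right. In Steps 1–3 all fields are divergence free.

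*Step 1: moves.* In the upper triangle of a square, $h\sigma$ is the pair formed by the rightward flux through the left edge and the upward flux through the top edge. In the lower triangle it is the corresponding pair for the right and bottom edges. A *plain* square consists of two horizontal guides. With zero defect, it passes its flux on unchanged.

A *move* occupies two squares, one above the other. Its top and bottom triangles are horizontal guides. Let $p,p'$ be the lower and upper inflows, and let $q$ be the upward flux through the common edge. With zero defect, the outflows are $p-q$ and $p'+q$. Let $1/2\le|\rho|\le2$. Of the two triangles at the common edge, one is open and the other is a guide, in one of two ways.

- The one below is a guide parallel to $(1,1-\rho)$. Then $q=(1-\rho)p$, and the lower outflow is $\rho p$.
- The one above is a guide parallel to $(1,1-1/\rho)$. Then $q=(1-1/\rho)(p'+q)$, and the upper outflow is $\rho p'$.

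Thus a move multiplies either one of two adjacent fluxes by $\rho$ and preserves their sum. Plain squares and moves share two properties. First, every inflow extends to a field with zero defect whose fluxes are at most $C$ times the norm of the inflow. Second, for any field, the outflow differs from the stated linear function of the inflow by at most $C$ times the defect. Both properties persist when boundedly many pieces are combined.

*Step 2: gates.* Multiply the lower flux by $2$, then the upper by $-1$, then the lower by $1/2$. This gives

$$(p,p')\mapsto(2p,\,p'-p)\mapsto(2p',\,p-p')\mapsto(p',p).$$

So we can swap adjacent rows, and hence apply a move to any two of four consecutive rows. Idle rows are filled with plain squares.

Let four rows carry $(x,\bar x,y,\bar y)$, and let $|\gamma|\le1/2$. Multiply the first flux by $1-\gamma$, preserving its sum with the third. Then multiply it by $1/(1-\gamma)$, preserving its sum with the fourth. Finally interchange the two pairs. We obtain a *gate* of fixed width,

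$$(x,\bar x,y,\bar y)\mapsto(y+\gamma x,\ \bar y-\gamma x,\ x,\ \bar x).$$

A further interchange at the entrance gives a gate in which the $x$-pair starts above the $y$-pair.

*Step 3: arrays.* Let $G\in\mathbb R^{m\times m}$ with $\|G\|\le1/2$. Take $2m$ pairs of rows, labelled $x_m,\dots,x_1,y_1,\dots,y_m$ from the bottom. A label moves with its pair and also denotes the flux in the first row of that pair. At stage $l=1,\dots,2m-1$, the pairs $x_j$ and $y_i$ with $i+j-1=l$ are adjacent. They pass through a gate, called $(i,j)$, with $\gamma=G_{ij}$. All other squares are plain. This *array* has width $O(m)$, and the $x$-pairs leave it on top. A corresponding array exists when they enter on top.

With zero defect, the array maps $(x,y)$ to $(x,y+Gx)$. Suppose that $Gx=0$, that the $x$-pairs enter with fluxes $(x_j,-x_j)$, and that the $y$-pairs enter with zero flux. Outside the gates the $y$-pairs then carry nothing. On leaving gate $(i,j)$, the flux $y_i$ equals $\sum_{l\le j}G_{il}x_l$. For fixed $j$, the squares of these numbers sum to at most $|x|^2$. Hence

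$$\|\sigma\|^2_{L^2(\text{array})}\le Cm|x|^2. \tag{3.8}$$

For an arbitrary field with defect $\delta$ on the array, we claim that

$$|x^{\rm out}-x^{\rm in}|+|y^{\rm out}-y^{\rm in}-Gx^{\rm out}|\le C\sqrt m\,\delta. \tag{3.9}$$

Each pair traverses $O(m)$ gates and plain squares, and each of these serves at most two pairs. The Cauchy–Schwarz inequality therefore bounds the first term.

For the second term, let $x^{(i)}_j$ be the flux $x_j$ at the entrance of gate $(i,j)$. Put $x^{(m+1)}:=x^{\rm out}$ and $\varepsilon^{(i)}:=x^{(i)}-x^{(i+1)}$. Gate $(i+1,j)$ immediately follows gate $(i,j)$, so

$$\sum_{i<m}|\varepsilon^{(i)}|^2\le C\delta^2,\qquad|\varepsilon^{(m)}|^2\le Cm\delta^2 .$$

Up to a vector of norm $C\sqrt m\,\delta$, the difference $y^{\rm out}-y^{\rm in}$ has the entries

$$(Gx^{(i)})_i=(Gx^{\rm out})_i+\sum_{l\ge i}(G\varepsilon^{(l)})_i .$$

The vector formed by the last sums is obtained by truncating each $G\varepsilon^{(l)}$ to its first $l$ entries and adding. Its norm is at most $\sum_l|\varepsilon^{(l)}|\le C\sqrt m\,\delta$. This proves (3.9).

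*Step 4: assembly.* For each $b$ take a rectangle of $4m$ rows. From left to right it consists of an end column, an array with $G=\frac12\Pi_{E_b}$, a source column, an array with $G=\frac12\Pi_{F_b}$, and another end column. The source column is the last column of $\Omega_L$. For large $C_2$, the $k$ rectangles fit into $\Omega$ without touching each other or $\partial\Omega$. All triangles outside them are closed.

In the end and source columns, the rows of the $y$-pairs are closed. The rest of each end column is open. In the rest of the source column, upper triangles are horizontal guides and lower triangles are open. The vector $J\xi$ has the entries $(\xi_b)_j$ and $-(\xi_b)_j$ in the open source triangles of the first and second row of the pair $x_j$, and vanishes elsewhere. These two triangles have a common neighbour. Sending the flux through it and using (3.3) proves the upper bound in (3.6).

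Let $\sigma$ be admissible in (3.2) for $f=J\xi$, with defect $\delta_b$ on rectangle $b$. Let $x$ and $x'$ be the vectors of fluxes $x_j$ before and after the source column. Every horizontal edge of this column belongs to a horizontal guide or a closed triangle of the column. Hence $|x'-x-\xi_b|\le C\delta_b$. The $y$-fluxes at both ends of both arrays have norm at most $C\delta_b$. By (3.9),

$$|\Pi_{E_b\cap F_b}\xi_b|\le|\Pi_{E_b}x|+|\Pi_{F_b}x'|+C\delta_b\le C\sqrt m\,\delta_b .$$

Together with (3.5), this proves the lower bound in (3.6).

For (3.7), use the fields from (3.8), with $x_b$ in the left array and $x_b'$ in the right one. In the source column they match the sources $J\xi$. In the end columns, join the two opposite fluxes of each $x$-pair through their common horizontal edge. Extended by zero, this field is admissible and has zero defect. So (3.5) and (3.8) give (3.7). □

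*Proof of Theorem 3.3.* Put $\ell:=\lceil C_1s\rceil$ and $m:=4r\ell$. For small $c$, the assumption $s\le cn/r$ gives $n\ge\max(C_2,6)\,m$. Thus Lemma 3.4 applies, and $km\le n\le12km$.

Suppose that $\operatorname{cond}(P^{-1}S)\le\chi$ for all the coefficients of that lemma. For each $(E,F)$ choose $\tau>0$ with $\tau P^{-1}\le S^{-1}\le\chi\tau P^{-1}$, and set

$$W:=\frac{\tau K}{C_3mr^2}\,J^TP^{-1}J .$$

Then (3.7) gives (A1), and (3.6) gives

$$\frac{cK}{\chi m^2r^2}\le w_b\le K\le e^s .$$

To verify (A3), apply the preconditioner to $f=J\xi/|J\xi|$. This takes at most $r$ messages and $sn\le12kms$ bits. The left processor then knows $J^Tz$. Put $\eta:=\tau K(C_3mr^2)^{-1}|J\xi|\,J^Tz$. By (3.4) and the Cauchy–Schwarz inequality,

$$|(\eta-W\xi,y)|\le h\|\xi\|_W\|y\|_W ,$$

and $h\le1/(km)$. So (A3) holds.

By Theorem 2.4, (A2) must fail. Hence $cK/(\chi m^2r^2)<L$. Since $m\le Crs$, this is the assertion. □

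The choice $P=S$ gives a statement about arbitrary solvers.

**Corollary 3.5.** *Let $K\ge3$ and $s_0\ge\log K$. Suppose that an exchange of $r$ messages, each of at most $s_0n$ bits, computes the component $u$ of (3.1) with relative error at most $h$ in the norm $\|\cdot\|_S$, for all $\kappa\in\mathcal K_0(K)$ and $|f|=1$. Then*
$$r\ge c\min\big\{(K/s_0^2)^{1/6},\ (n/s_0)^{1/2}\big\}.$$

*Proof.* The rule $P=S$ is $(r,rs_0)$-local. By Theorem 3.3, either $r^2s_0>cn$ or $r^6s_0^2\ge cK$. □

### 3.4. Sharpness

We now show that the factor $K/s^2$ cannot be improved by more than logarithms.

**Theorem 3.6.** *There is an absolute constant $C$ such that, for $K\ge3$ and $s\ge C\log^3(nK)$, some rule $P$ is $(2,s)$-local on $\mathcal K(K)$ and satisfies*
$$\operatorname{cond}(P^{-1}S)\le2+2C^2\,\frac{K\log^6(nK)}{s^2}\qquad\text{for all }\kappa\in\mathcal K(K).$$

The proof rests on a rank estimate. Let $\kappa\in\mathcal K(t)$ with $t\ge1$. The divergence free Raviart–Thomas fields on $\Omega_L$ are the curls of the continuous piecewise linear functions $\psi$. Put

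$$a_T(\psi):=t\,\mathcal E_T(\operatorname{curl}\psi),\qquad a:=\sum_{T\subset\Omega_L}a_T ,$$

and write $a(\cdot,\cdot)$ for the associated bilinear form. By (3.3),

$$\|\nabla\psi\|_T^2\le a_T(\psi)\le t\|\nabla\psi\|_T^2. \tag{3.10}$$

Number the vertices on $\Gamma$ by $0,\dots,n$. Let $\Sigma$ be the Schur complement of $a$ on these vertices, so that $(\Sigma y,y)=\min\{a(\psi):\psi|_\Gamma=y\}$.

**Lemma 3.7.** *Let $0\le i_0\le n$ and $R\ge1$ be integers, and let $0<\varepsilon\le1/2$. The block of $\Sigma$ with rows $|i-i_0|<R$ and columns $|j-i_0|>2R$ lies within $Ct\varepsilon$, in spectral norm, of a matrix of rank at most $C\sqrt t\,\log(1/\varepsilon)$.*

*Proof.* For an integer $\rho$, let $D_\rho$ be the part of $\overline\Omega_L$ within maximum-norm distance $\rho h$ of vertex $i_0$. Let $a_\rho$ be the sum of the $a_T$ over $D_\rho$. Let $\mathcal H$ be the space of minimizers $\psi$ whose traces $y$ vanish for $|j-i_0|\le2R$. The form $a$ is definite on $\mathcal H$. Let $\mathcal H_0$ be spanned by the eigenvectors of $a_R$ relative to $a$ on $\mathcal H$ with eigenvalues above $\varepsilon^2$.

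We have $(\Sigma y)_i=a(\psi,\phi_i)$, where the hat function $\phi_i$ is supported in $D_R$ for $|i-i_0|<R$. Replace $\psi$ here by its $a$-orthogonal projection onto $\mathcal H_0$. The vector of these entries changes by at most $C\sqrt t\,\varepsilon\,a(\psi)^{1/2}\le Ct\varepsilon|y|$. The resulting matrix has rank at most $\nu:=\min(\dim\mathcal H_0,2R)$. It remains to bound $\nu$, and we may assume $\nu\ge12$.

Fix a $\nu$-dimensional subspace $\mathcal H_1\subset\mathcal H_0$, and let $R\le\rho<2R$. The common boundary $\gamma_\rho$ of $D_\rho$ and the layer $D_{\rho+1}\setminus D_\rho$ consists of at most three segments. Together they have at most $8R$ edges, each belonging to a triangle of the layer.

For $\psi\in\mathcal H_1$, let $\tilde\psi$ equal $\psi$ at the vertices of $D_\rho$ and vanish at all other vertices. Then $\tilde\psi=0$ on $\Gamma$, so $a(\psi,\tilde\psi)=0$. The Cauchy–Schwarz inequality on the layer and (3.10) give

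$$a_\rho(\psi)\le C\sqrt t\,\big(a_{\rho+1}(\psi)-a_\rho(\psi)\big)^{1/2}\Big(\sum_{\text{vertices of }\gamma_\rho}\psi^2\Big)^{1/2}.$$

Mark at most $\nu/2$ vertices of $\gamma_\rho$, so that every vertex is within $CR/\nu$ edges of a marked vertex on its segment. If $\psi$ vanishes at the marked vertices, the one-dimensional Poincaré inequality and (3.10) give

$$\sum_{\text{vertices of }\gamma_\rho}\psi^2\le C(R/\nu)^2\big(a_{\rho+1}(\psi)-a_\rho(\psi)\big).$$

Thus $a_{\rho+1}\ge\big(1+c\nu/(R\sqrt t)\big)a_\rho$ on a subspace of $\mathcal H_1$ of dimension at least $\nu/2$. On all of $\mathcal H_1$ we have $a_{\rho+1}\ge a_\rho$. Taking determinants in a fixed basis of $\mathcal H_1$, the min-max principle and $\nu\le2R$ yield

$$\log\frac{\det a_{\rho+1}}{\det a_\rho}\ge\frac{c\nu^2}{R\sqrt t}.$$

Sum over $\rho$. Since $a_{2R}\le a\le\varepsilon^{-2}a_R$ on $\mathcal H_1$, we obtain $c\nu^2/\sqrt t\le2\nu\log(1/\varepsilon)$. □

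*Proof of Theorem 3.6.* We first show that $S$ itself is $(2,C\sqrt t\log^3(nt))$-local on $\mathcal K(t)$.

Prescribe the fluxes $p\in\mathbb R^n$ through $\Gamma$, and minimize in (3.2) over each half separately. The minimum on the left has the form

$$\varphi_L(p)=(N_Lp,p)-2(g_L,p)+\text{const},$$

and similarly on the right. The true interface flux solves $(N_L+N_R)p=g_L+g_R$. Given this $p$, each processor recovers its half of $u$ from the Lagrange multipliers of its own problem.

Any source or interface flux can be carried to $\partial\Omega$ along its row of squares. Together with (3.3), this shows that $N_L$, $N_R$, $S$, their inverses, and the local solution operators have norms at most $(nt)^C$. Hence (3.4) holds if the left processor sends $N_L$ and $g_L$, and the right one returns the computed $p$, all to accuracy $(nt)^{-C'}$ with a large constant $C'$. The two vectors need $Cn\log(nt)$ bits.

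For $p_j=y_{j+1}-y_j$ we have $t(N_Lp,p)=(\Sigma y,y)$. So it suffices to send $\Sigma$ to inverse polynomial accuracy. For a dyadic index interval $Q=[i_0,i_0+R)$, put $Q^+:=\{j:|j-i_0|\le2R\}$, with all indices restricted to $0,\dots,n$. If $\hat Q$ is the parent of $Q$, then $Q^+\subset\hat Q^+$. The blocks $Q\times(\hat Q^+\setminus Q^+)$ with $R\le n$, together with the entries $|i-j|\le2$, partition $\Sigma$.

Each block has $O(R)$ rows and columns. Apply Lemma 3.7 with $\varepsilon$ a sufficiently high power of $1/(nt)$, and send the factors of the singular value decompositions. On each of the $O(\log n)$ levels these contain $Cn\sqrt t\log(nt)$ numbers, and $C\log(nt)$ bits per number suffice. This proves the claim.

Now let $\kappa\in\mathcal K(K)$ and $1\le t\le K$. The coefficient $\tilde\kappa:=I+(t/K)\kappa$ belongs to $\mathcal K(2t)$ and satisfies $(t/K)\kappa\le\tilde\kappa\le2\kappa$. By (3.2), $S$ is monotone and homogeneous of degree one in the coefficient. So $P:=S(\tilde\kappa)$ has $\operatorname{cond}(P^{-1}S)\le2K/t$. By the first part it is $(2,C\sqrt t\log^3(nK))$-local. Choose

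$$t:=\min\Big\{K,\ \frac{s^2}{C^2\log^6(nK)}\Big\}. \qquad\square$$

Finally we compare with the standard mixed method. Its Schur complement $S_{\rm std}$ is given by (3.2) with $\mathcal E_T(\sigma)=\int_T\kappa^{-1}|\sigma|^2$.

**Proposition 3.8.** *On the class of continuous scalar coefficients with $1\le\kappa\le\bar K$, there is a $(2,C\log(n\bar K))$-local rule $P$ with $\operatorname{cond}(P^{-1}S_{\rm std})\le3$.*

*Proof.* We keep the notation of the preceding proof, with $t=\bar K$. Now $a_T(\psi)$ is a multiple of $\|\nabla\psi\|_T^2$. The mesh has no obtuse angles, so $a$, and hence $\Sigma$, is a weighted graph Laplacian. By [4], every such Laplacian on $n+1$ vertices admits a Laplacian $\tilde\Sigma$ with $O(n)$ edges and $\Sigma\le\tilde\Sigma\le2\Sigma$. Round its weights upwards to multiples of $(n\bar K)^{-C}$. For large $C$, the corresponding matrix $\tilde N$ satisfies $N_L\le\tilde N\le3N_L$.

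Let $p_L:=N_L^{-1}g_L$, which depends linearly on $f$. Define $P$ by

$$(P^{-1}f,f):=\min_p\big[(\tilde N(p-p_L),p-p_L)+\varphi_L(p_L)+\varphi_R(p)\big].$$

With $N_L$ in place of $\tilde N$, this minimum is $(S_{\rm std}^{-1}f,f)$. All three terms are nonnegative, so the condition number is at most $3$.

The left processor sends $\tilde\Sigma$ and $p_L$, and the right one returns the minimizer $p$. As before, $C\log(n\bar K)$ bits per number suffice. The vector $P^{-1}f$ is half the gradient of the bracket with respect to $f$ at this $p$, and each processor can evaluate its own part. □

By Lemma 3.1, Proposition 3.8 applies with $\bar K=CK^2$ to all the scalar coefficients used for Theorem 3.3. For these coefficients the obstruction is therefore the price of not inverting $\kappa$. Theorems 3.3 and 3.6 determine this price up to logarithms when the number of messages is bounded or polylogarithmic. We do not know whether the factor $r^4$ in Theorem 3.3, or the exponent $1/6$ in Corollary 3.5, is best possible.
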